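# The Optimal Certified Radius Against Backdoor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** RAB, the smoothing defense of Weber et al., certifies that backdoor patterns of total Euclidean norm below $\sigma\Phi^{-1}(p_A)$ cannot change a prediction made with probability $p_A$. The level $\sigma$ is the noise added to every training feature, so raising it destroys the data. We ask how large $\sigma$ can be when the same certificate may come from *any* training process, and we answer for *every* concept class. With $n$ examples and margin $\gamma$, a level of order $\gamma\sqrt{n/K}$ is achievable in any dimension, where $K$ is the number of bits in a randomized sketch of a concept. Conversely, every accurate certified process yields such a sketch. When the attacker may also replace whole examples, the two bounds match up to absolute constants and a factor of two in the margin. For feature perturbations alone, they differ in addition by the ratio of diameter to margin. The main tool is a new stability theorem. For any loss that is smooth in the training features, however nonconvex in the weights, the Gibbs posterior at an adversarially shifted training set is as stable in relative entropy as Gaussian noise. This gives a certified training algorithm for smooth networks, given a posterior sampler. We also extend the characterization to $L_\infty$ patterns, losing only $\sqrt{\log d}$ in dimension $d$.

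## 1. Introduction

A backdoor attacker adds a small pattern to some training examples so that the trained model misclassifies inputs carrying that pattern. Weber et al. [1] proposed RAB as a certified defense. It adds Gaussian noise of standard deviation $\sigma$ to every training feature and trains on the result. If the trained model predicts a label with probability $p_A>1/2$, then the majority prediction is unaffected by any patterns $\delta_1,\dots,\delta_n$ with

$$\Big(\sum_{i=1}^n\|\delta_i\|_2^2\Big)^{1/2}<\sigma\,\Phi^{-1}(p_A).\tag{1}$$

The whole training set shares this budget, while every feature of every example receives the noise. Certifying $r$ copies of a pattern $\delta$ at fixed confidence takes noise of order $\sqrt r\,\|\delta\|$. At a fixed poisoning rate, the noise therefore grows without bound as data are added.

Weber et al. prove that (1) is the best bound for Gaussian noise. They leave open the choice of smoothing distribution and the inclusion of label flips. Recent frameworks [2, 3] compute certificates for other given mechanisms, but do not say what the best mechanism achieves. We ask: *For a given learning problem, what is the largest $\sigma$ for which some accurate training process carries the certificate (1)?*

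Our **first contribution** is a way to obtain (1) without noise on every feature. A learner chooses a distribution over models and pays for its relative entropy to a prior. An opponent shifts the training set and pays for the squared distance moved. We prove that the equilibrium carries the certificate, at a level that depends only on the curvature of the loss in the training features.

Our **second contribution** answers the question. Let $K_\gamma$ be the number of bits needed, with shared randomness, to describe a concept well enough to evaluate it at any given point of margin $\gamma$. The optimal level satisfies

$$\gamma\sqrt{n/K_{\gamma/2}}\ \lesssim\ \sigma^*\ \lesssim\ b\sqrt{n/K_\gamma},\tag{2}$$

where $b$ is the most that the attacker can be charged for changing one feature vector. In particular, *all* training examples may carry patterns of size about $\gamma/\sqrt{K_{\gamma/2}}$, whatever the input dimension.

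Our **third contribution** is an algorithm for smooth networks. It alternates posterior sampling with a gradient step on the inputs.

**Summary of Technical Contributions.**

- We prove a dimension-free certificate for training with nonconvex losses (Theorem 1).
- We characterize the optimal level for every concept class, with one process covering patterns, label flips and replaced examples (Theorems 2 and 3).
- We extend the characterization to $L_p$ norms for $2\le p\le\infty$ (Theorem 4).
- We give an explicit training algorithm (Theorem 5), and a class on which Gaussian smoothing misses the optimal level by a factor of order at least $\sqrt{nd}$ (Proposition 2).

**Outline.** Sections 2 and 3 give background and the threat model. Section 4 develops the framework, Section 5 determines the optimal radius, and Section 6 treats specific models. Sections 7 to 9 cover related work, limitations and conclusions. Full proofs are in the appendix.

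## 2. Background

### 2.1 Backdoor attacks

A backdoor attack modifies training features, and often their labels. At test time the attacker applies a trigger to the input. As in [1], we bound only the size of the modifications, so patterns may differ between examples.

### 2.2 Randomized smoothing

A smoothed classifier returns the most likely output of a randomized procedure [4]. It is robust when an attack barely changes the output distribution. RAB measures this change with the Neyman–Pearson lemma. Relative entropy can be used instead [5], and it gives a radius of the same form.

**Lemma 1.** *Let $\mu,\mu'$ be distributions with $\mathrm{KL}(\mu\|\mu')\le a^2/4$, where $0\le a<\Phi^{-1}(p)$ and $p<1$. If $\mu'(E)\ge p$, then $\mu(E)>1/2$.*

## 3. Threat Model and Method Overview

### 3.1 Notation

Inputs lie in a finite set $\mathcal X\subset\mathbb R^d$, such as all machine-representable images. None of our general bounds involves $|\mathcal X|$. Labels are binary, and norms are Euclidean except in Section 5.3. A training set is $\mathcal D=((x_i,y_i))_{i\le n}$. A *training process* $\mathcal A$ maps it to a distribution $\mathcal A(\mathcal D)$ over classifiers. We write $\Phi$ for the standard normal distribution function and

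$$J(\mu,\mu')=\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu).$$

A concept class $\mathcal H$ is a nonempty set of functions $\mathbb R^d\to\{0,1\}$. The examples that $h$ classifies with margin $\gamma$ form the set

$$R_\gamma(h)=\{(x,y)\in\mathcal X\times\{0,1\}:\ h(x')=y\text{ whenever }\|x'-x\|\le\gamma\}.$$

Let $\hat e_\gamma(h,\mathcal D)$ be the fraction of $\mathcal D$ outside $R_\gamma(h)$. For a distribution $P$ over examples, let $\mathrm{opt}_\gamma(P)=\min_{h\in\mathcal H}\,(1-P(R_\gamma(h)))$.

### 3.2 Threat Model and the Goal of Defense

**Threat model.** For $B\in(0,\infty]$, the size of an attack that turns $\mathcal D$ into $\mathcal D'$ is given by

$$\mathrm{dist}_B(\mathcal D,\mathcal D')^2=\sum_{i:\,y_i=y_i'}\min\{\|x_i-x_i'\|^2,B^2\}+\sum_{i:\,y_i\ne y_i'}B^2 .$$

The case $B=\infty$ is the threat model of RAB. A finite $B$ gives a stronger attacker, who may replace any example and its label at price $B^2$.

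**Goal of defense.** A training process is *$\sigma$-certified* for $\mathrm{dist}_B$ if, for all $\mathcal D,\mathcal D'$, all sets $E$ of classifiers and all $p\in(1/2,1)$,

$$\mathcal A(\mathcal D')(E)\ge p\ \text{ and }\ \mathrm{dist}_B(\mathcal D,\mathcal D')<\sigma\Phi^{-1}(p)\quad\Longrightarrow\quad \mathcal A(\mathcal D)(E)>\tfrac12 .\tag{3}$$

Taking $E$ to be the classifiers that give a certain label to a triggered input recovers (1). Other choices certify properties of the whole model, such as a low attack success rate. RAB satisfies (3) with $B=\infty$ for every $E$, because its base classifier is arbitrary. A certificate for $\mathrm{dist}_B$ is also one for every larger $B$.

### 3.3 Method Overview

Gaussian smoothing hides all $nd$ coordinates of the training set. We hide only the information that reaches the model, which we measure as follows.

A *$k$-bit sketch at margin $\gamma$* consists of a random seed $\omega$, an encoder mapping $(h,\omega)$ to $k$ bits, and a decoder mapping those bits and $\omega$ to a classifier $f$. We require

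$$\Pr_\omega[f(x)\ne y]\le\tfrac13\qquad\text{for all }h\in\mathcal H,\ (x,y)\in R_\gamma(h).$$

The *sketch size* $K_\gamma$ is the least such $k\ge1$. It is the public-coin one-way communication complexity [6] of evaluating $h$ at a point of margin $\gamma$.

Our process selects a concept at random and releases a decoded sketch of it. The difficulty is to make the selection stable. The sketch may depend discontinuously on the concept, and the decoded classifier may have no margin at all.

## 4. Unified Framework for Certified Robustness

### 4.1 Preliminaries

In this section a training set is a point of a finite-dimensional Euclidean space $V$, for example its concatenated features with the labels held fixed. We use three ingredients.

- A set $W$ of candidates. Candidate $w$ releases a model drawn from $S(w)$, so a distribution $\nu$ on $W$ releases the mixture $\nu S$.
- A prior $\pi$ on models.
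- A loss $\ell:W\times V\to[0,\infty)$ that is *$\kappa$-semiconcave*, meaning that $z\mapsto\ell(w,z)-\frac\kappa2\|z\|^2$ is concave for each $w$.

A loss whose gradient in $z$ is $\kappa$-Lipschitz is $\kappa$-semiconcave. We write $\ell(\nu,z)=\mathbb E_{w\sim\nu}\ell(w,z)$ and assume one of two settings.

**(a)** There are finitely many candidates and models, and each $\mathrm{KL}(S(w)\|\pi)$ is finite.

**(b)** Candidates are the models themselves, with $\nu S=\nu$. The loss is bounded, measurable in $w$ and continuously differentiable in $z$.

The learner minimizes over $\nu$, and the opponent maximizes over $z\in V$, the payoff

$$\Gamma_{\mathcal D}(\nu,z)=\mathrm{KL}(\nu S\|\pi)+\ell(\nu,z)-\kappa\|z-\mathcal D\|^2.\tag{4}$$

*Equilibrium training* takes a saddle point $(\nu_{\mathcal D},z_{\mathcal D})$ and releases a model from $\mathcal A(\mathcal D)=\nu_{\mathcal D}S$.

### 4.2 A General Condition for Provable Robustness

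**Theorem 1.** *A saddle point exists for every $\mathcal D\in V$. For any choice of saddle points, all $\mathcal D,\mathcal D'\in V$ and every distribution $\nu'$ on $W$,*

$$J(\mathcal A(\mathcal D),\mathcal A(\mathcal D'))\le\kappa\,\|\mathcal D-\mathcal D'\|^2,\tag{5}$$

$$\ell(\nu_{\mathcal D},\mathcal D)+\mathrm{KL}(\mathcal A(\mathcal D)\|\pi)\le 2\,\ell(\nu',\mathcal D)+\mathrm{KL}(\nu'S\|\pi).\tag{6}$$

*In particular, (3) holds for the distance of $V$ with $\sigma=1/(2\sqrt\kappa)$.*

*Proof (Sketch).* Play each equilibrium against the other. The learners lose at least $J$ in total, and the opponents lose at least $\kappa\|z_{\mathcal D}-z_{\mathcal D'}\|^2$. Together the losses equal $2\kappa\langle z_{\mathcal D}-z_{\mathcal D'},\mathcal D-\mathcal D'\rangle$. Completing the square gives (5). See Appendix A.2. ∎

We make three observations.

- Bound (5) involves no dimension, no gradient bound and no convexity in $w$.
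- Gaussian smoothing is formally the case $W=V$, $\ell=\frac\kappa2\|w-z\|^2$, with Lebesgue measure as the prior. The equilibrium is then $\mathcal N(\mathcal D,\kappa^{-1}I)$, and (5) is an equality.
- The opponent is needed. Take $W=\{-a,a\}\subset\mathbb R$, the uniform prior and the same quadratic loss. The ordinary Gibbs posterior at $\mathcal D$ has log-odds $2\kappa a\mathcal D$. Near zero its divergence is about $\kappa a^2$ times the bound (5), and $a$ is arbitrary.

The theorem also gives a smoothing distribution adapted to any base learner.

**Corollary 1.** *Let $\mathcal B$ be a training process with at most $2^k$ possible outputs, and let $\sigma>0$. For each $\mathcal D$ there is a random training set $Z_{\mathcal D}$ with the same labels such that $\mathcal D\mapsto\mathcal B(Z_{\mathcal D})$ is $\sigma$-certified for $\mathrm{dist}_\infty$ and*

$$\mathbb E\|Z_{\mathcal D}-\mathcal D\|^2\le 6k\sigma^2 .$$

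*Proof.* Fix the labels. Take $W=\mathcal X^n$, $S=\mathcal B$, $\pi$ uniform, $\ell=\frac\kappa2\|w-z\|^2$ and $\kappa=1/(4\sigma^2)$. With $\nu'$ the point mass at $\mathcal D$, (6) gives $\frac\kappa2\mathbb E\|Z_{\mathcal D}-\mathcal D\|^2\le k\ln2$. ∎

Gaussian smoothing spends $nd\sigma^2$ on the same certificate. In Corollary 1, for fixed $k$ and $\sigma$, the noise per example vanishes as $n$ grows.

## 5. Provable Robustness Against Backdoors

### 5.1 The Achievable Radius

**Theorem 2.** *Let $0<\theta\le\gamma/2$, $0<\varepsilon<1/2$ and $k=K_{\gamma-2\theta}\lceil18\ln(1/\varepsilon)\rceil$. For all $n$ and $\sigma>0$ there is a training process that is $\sigma$-certified for $\mathrm{dist}_\theta$ and has the following accuracy. For every $P$ and every trigger $\tau:\mathcal X\to\mathcal X$ with $\|\tau(x)-x\|\le\theta$,*

$$\Pr[f(\tau(x))\ne y]\le 3\,\mathrm{opt}_\gamma(P)+2\varepsilon+\frac kn\Big(2+\frac{16\sigma^2}{\theta^2}\Big),\tag{7}$$

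*where $\mathcal D\sim P^n$, $f\sim\mathcal A(\mathcal D)$, and $(x,y)\sim P$ is independent of both.*

*Proof (Sketch).* Candidates are concepts, and each releases its sketch. The loss of $h$ is a truncated squared distance from the training examples to $R_\gamma(h)$, which is semiconcave whatever the shape of that set. Then (5) gives the certificate and (6) gives the accuracy. See Appendix A.3. ∎

Suppose the right side of (7) is $\alpha$. By Markov's inequality, with probability at least $1-10\alpha$ over the training set and test example, the triggered input receives its correct label with probability at least $0.9$. No poisoning of size below $1.28\sigma$ can then overturn the smoothed prediction, even if it is tailored to that training set and input.

### 5.2 Tightness

Call a process *$\gamma$-accurate* if its expected error on untriggered inputs is at most $1/32$ for every $P$ with $\mathrm{opt}_\gamma(P)=0$. Let $b=\min\{B,\operatorname{diam}\mathcal X\}$.

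**Theorem 3.** *If a $\gamma$-accurate process on $n$ examples is $\sigma$-certified for $\mathrm{dist}_B$, then*

$$K_\gamma\le5+\frac{3nb^2}{2\sigma^2}.$$

*Proof (Sketch).* Run the process on constant features with random labels. By (3), it returns an accurate classifier for any given problem with probability $\Omega(e^{-nb^2/\sigma^2})$. An index into a list of such runs is a sketch. See Appendix A.4. ∎

Let $\sigma^*_B(n,\gamma)$ be the supremum of the levels at which some $\gamma$-accurate process on $n$ examples is certified for $\mathrm{dist}_B$.

**Corollary 2 (Optimal level).** *There are absolute constants $c,C>0$ such that for every concept class, in every dimension, if $B\ge\gamma$, $K_\gamma\ge10$ and $n\ge CK_{\gamma/2}$, then*

$$c\,\gamma\sqrt{\frac n{K_{\gamma/2}}}\ \le\ \sigma_B^*(n,\gamma)\ \le\ b\sqrt{\frac{3n}{K_\gamma}} .$$

*Proof.* Apply Theorem 2 with $\theta=\gamma/4$ and $\varepsilon=1/256$, and rearrange Theorem 3. ∎

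For $B=\gamma$, the two sides differ only by an absolute constant and by the margin at which $K$ is evaluated. For RAB's own threat model on the unit ball, $b\le2$. In that model, Theorems 2 and 3 also give an exact qualitative criterion. A family of classes can be certified at every margin and level, with a sample size uniform over the family, if and only if its sketch sizes are bounded at every margin.

Theorem 3 concerns certificates of the form (3). In the worst case over classes, no other kind of defense can exceed the order $\gamma\sqrt{n/K}$ either.

**Proposition 1.** *For all $K$ and $\gamma$ there is a class of $2^K$ concepts with the following property. Let a prediction rule $g(x,\mathcal D)$ have expected error at most $1/8$ whenever $\mathrm{opt}_\gamma(P)=0$. For some such $P$, with probability at least $1/2$ over $\mathcal D$ and $x$, a label-preserving attack of size at most $6\gamma\sqrt{n/K}$ changes $g(x,\mathcal D)$.*

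### 5.3 Other Norms

A norm has *Markov type 2 with constant $M\ge1$* [9] if

$$\mathbb E\|\psi(U_j)-\psi(U_0)\|^2\le M^2j\,\mathbb E\|\psi(U_1)-\psi(U_0)\|^2$$

for every stationary reversible Markov chain $(U_j)$ on a finite set, every map $\psi$ into the space and every $j$. Naor, Peres, Schramm and Sheffield [10] proved that $L_p$ has this property with $M=4\sqrt{p-1}$ for $2\le p<\infty$. Comparing with $p=\max\{2,\ln d\}$ gives $M=O(\sqrt{\log 2d})$ for the $L_\infty$ norm on $\mathbb R^d$.

**Theorem 4.** *Measure margins, triggers and attacks in a norm of Markov type 2 with constant $M$. Then Theorem 2 holds with $16\sigma^2$ replaced by $64M^2\sigma^2$, and Theorem 3 holds unchanged.*

Thus Corollary 2 holds for $L_\infty$ patterns with a loss of $O(\sqrt{\log 2d})$ on the left. The proof is in Appendix A.5.

## 6. Instantiating the General Framework with Specific ML Models

### 6.1 Deep Neural Networks

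Let $\lambda(w,x,y)\in[0,1]$ be the loss of a network with weights $w$. Assume it is measurable in $w$ and twice continuously differentiable in $x\in\mathbb R^d$, with Hessian of operator norm at most $L$. Fix a prior $\pi$ on weights and an inverse temperature $\beta>0$. Define the Gibbs posterior at features $z=(z_1,\dots,z_n)$ by

$$G_z(dw)\propto\exp\Big(-\frac\beta n\sum_i\lambda(w,z_i,y_i)\Big)\pi(dw).$$

> **Algorithm 1: Equilibrium training.**
> 1. Set $z_i=x_i$ for all $i$.
> 2. For $t=1,\dots,T$, draw $w_t\sim G_z$, and for every $i$ set
> $$z_i\leftarrow z_i+\frac2{t+1}\Big(x_i+\frac1{2L}\nabla_x\lambda(w_t,z_i,y_i)-z_i\Big).$$
> 3. Return $w_T$.

**Theorem 5.** *Let $\sigma=\frac12\sqrt{n/(\beta L)}$ and $\eta=(\beta+2)\sqrt{32\beta/T}$. Algorithm 1 satisfies (3) for $\mathrm{dist}_\infty$ with radius $\sigma(\Phi^{-1}(p)-2\eta)$. For every distribution $\nu'$ on weights, its expected average training loss is at most*

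$$2\,\mathbb E_{w\sim\nu'}\frac1n\sum_i\lambda(w,x_i,y_i)+\frac{\mathrm{KL}(\nu'\|\pi)}\beta+\eta .$$

Suppose some $\nu'$ with $\mathrm{KL}(\nu'\|\pi)\le K$ has training loss $\varepsilon$. Then $\beta=K/\varepsilon$ gives loss at most $3\varepsilon+\eta$ at level $\frac12\sqrt{\varepsilon n/(KL)}$. The number of rounds depends only on $\beta$ and $\eta$. The proof is in Appendix A.6.

### 6.2 Other Model Classes

The next result shows how far Gaussian smoothing can be from optimal.

**Proposition 2.** *For all large $d$ there is a class of two concepts, with $\mathcal X$ on the unit sphere, such that the following holds. Gaussian smoothing of the training features with $\sigma\ge7/\sqrt d$, followed by any base learner, has expected error at least $\frac12-ne^{-d/80}$ on some $P$ with $\mathrm{opt}_{1/2}(P)=0$.*

On this class Theorem 2 attains a level of order $\sqrt n$. Gaussian noise is limited to order $1/\sqrt d$ unless $n$ is exponential in $d$.

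Known sketch sizes give further examples, for $n$ at least a constant multiple of the sketch size.

| Class | Sketch size | Optimal level |
|---|---|---|
| Networks with $k$ bits of trainable weights | at most $k$ | $\Omega(\gamma\sqrt{n/k})$ |
| Homogeneous halfspaces on the unit ball | $O(\gamma^{-2})$ [6] | $\Omega(\gamma^2\sqrt n)$ |
| Thresholds along an ordering of the set $\mathcal X$ in Proposition 2, with $\gamma=1/2$ | $\Theta(d)$ | $\Theta(\sqrt{n/d})$ |

The last row uses the fact that comparing two $m$-bit integers has randomized one-way complexity $\Theta(m)$ [11]. That class has VC dimension one, so VC dimension does not determine the optimal level.

## 7. Related Work

**Certified defenses against poisoning.** Besides RAB, there are certificates for label flips [12], arbitrary replacements [13] and discrete feature changes [14]. Saxena et al. [2] compose privacy profiles of training-time and test-time mechanisms, and Rose and Oprea [3] certify through $f$-divergences. These works analyze given mechanisms. To our knowledge, no earlier result identifies the optimal level over all training processes for each class.

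**Limits of learning under poisoning.** Hanneke et al. [15] and Chornomaz et al. [16] give optimal or nearly optimal error rates under targeted replacement of examples, in terms of VC dimension. Their attacker pays the same for a small change as for a large one, and their guarantees concern single predictions. Proposition 1 adapts the standard lower-bound argument of that setting.

**Differential privacy.** Condition (3) is a relative of metric privacy [17]. Beimel, Nissim and Stemmer [7] and Feldman and Xiao [8] characterized pure private learning by probabilistic representations and one-way communication. Theorem 3 adapts their arguments, with a quadratic exponent as in the packing bounds of [20]. Their learners protect against changes to a few examples and give no useful guarantee when all examples move slightly. For a finite class, the usual analysis of the exponential mechanism [18] with a margin loss gives level about $\gamma\sqrt n/\log|\mathcal H|$. Theorem 2 replaces $\log|\mathcal H|$ by the square root of the sketch size. Gopi, Lee and Liu [19] obtain Gaussian-type guarantees for Gibbs sampling when the loss is convex in the weights.

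**Adversarial training and proof techniques.** The quadratically penalized opponent is that of Sinha, Namkoong and Duchi [21], who use it for test-time robustness. Adversarial training has been combined with posterior sampling [22] and used to preserve accuracy under small training perturbations [23]. We know of no earlier bound like (5) for it. Our proof combines Minty's argument for resolvents [24] with Csiszár's Pythagorean inequality [25]. The proof of Theorem 4 follows Ball's duality method for Lipschitz extension [9], with relative entropy in place of a squared norm.

## 8. Limitations

For feature-only attacks, our bounds differ by the ratio of diameter to margin, which can be large for images. The sketch sizes at margins $\gamma$ and $\gamma/2$ can also differ greatly. Theorem 3 uses (3) for whole-model events and at very high confidence. A defense that certifies only single predictions, or only at bounded confidence, may do better on particular classes.

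The processes in Theorems 2 and 4 are not claimed to be efficient. Algorithm 1 needs exact Gibbs samples and a valid curvature bound, both of which are hard to obtain for large networks. As in RAB, $p_A$ must be estimated from repeated runs. The accuracy bound (7) takes the test trigger to be independent of the training sample, although the certificate has no such restriction. We report no experiments.

## 9. Discussion and Conclusion

The level of a smoothing certificate need not be the amount of noise that each feature can bear. Equilibrium training carries the certificate of RAB at a level of order $\gamma\sqrt{n/K}$, where $K$ is the number of bits needed to sketch a concept. For every class, no process improves the dependence on $n$ and $K$, subject to the gaps stated in Section 8. Two questions remain: whether the ratio of diameter to margin can be removed by a finer parameter, and for which networks the equilibrium can be sampled efficiently.

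## References

[1] M. Weber, X. Xu, B. Karlaš, C. Zhang, B. Li. RAB: Provable robustness against backdoor attacks. IEEE S&P, 2023. arXiv:2003.08904.

[2] A. Saxena, J. Schuchardt, Y. Scholten, S. Günnemann. Provable robustness against backdoor attacks via the primal-dual perspective on differential privacy. arXiv:2605.21780, 2026.

[3] E. Rose, A. Oprea. A certified robustness framework for backdoor poisoning attacks using $f$-divergences. arXiv:2610.34934, 2026.

[4] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[5] K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using $f$-divergences. ICLR, 2020.

[6] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.

[7] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of pure private learners. JMLR, 2019.

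[8] V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. SIAM J. Comput., 2015.

[9] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. GAFA, 1992.

[10] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. Duke Math. J., 2006.

[11] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.

[12] E. Rosenfeld, E. Winston, P. Ravikumar, J. Z. Kolter. Certified robustness to label-flipping attacks via randomized smoothing. ICML, 2020.

[13] A. Levine, S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. ICLR, 2021.

[14] Y. Zhang, A. Albarghouthi, L. D'Antoni. BagFlip: A certified defense against data poisoning. NeurIPS, 2022.

[15] S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, S. Moran. On optimal learning under targeted data poisoning. NeurIPS, 2022.

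[16] B. Chornomaz, Y. Koren, S. Moran, T. Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv:2506.03075, 2025.

[17] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS, 2013.

[18] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[19] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

[20] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

[21] A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.

[22] N. Ye, Z. Zhu. Bayesian adversarial learning. NeurIPS, 2018.

[23] L. Tao, L. Feng, J. Yi, S.-J. Huang, S. Chen. Better safe than sorry: Preventing delusive adversaries with adversarial training. NeurIPS, 2021.

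[24] G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.

[25] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab., 1975.

[26] O. Catoni. *PAC-Bayesian Supervised Classification.* IMS, 2007.

[27] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $u=\Phi^{-1}(p)>0$. A standard Gaussian in the plane leaves the square $[-u,u]^2$ with probability $4p(1-p)$. It leaves the inscribed disk with probability $e^{-u^2/2}$. Hence $4p(1-p)\le e^{-u^2/2}$.

If $\mu(E)\le1/2$, then data processing and monotonicity of binary relative entropy give

$$\mathrm{KL}(\mu\|\mu')\ge\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(p)\big)=-\tfrac12\ln\big(4p(1-p)\big)\ge\frac{u^2}4>\frac{a^2}4,$$

a contradiction. ∎

### A.2 Proof of Theorem 1

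The payoff $\Gamma_{\mathcal D}$ is convex in $\nu$. By semiconcavity of $\ell$, it is $\kappa$-strongly concave in $z$.

**Existence in setting (a).** The payoff is continuous and tends to $-\infty$ as $\|z\|\to\infty$, uniformly in $\nu$. So all best responses $z$ lie in one compact ball. The minimax theorem on the product of the simplex and this ball gives a saddle point.

**Existence in setting (b).** Semiconcavity gives

$$0\le\ell(w,z+u)\le\ell(w,z)+\langle\nabla_z\ell(w,z),u\rangle+\tfrac\kappa2\|u\|^2.$$

Taking $u=-\nabla_z\ell/\kappa$ yields

$$\|\nabla_z\ell(w,z)\|^2\le2\kappa\,\ell(w,z).\tag{8}$$

Let $F(z)=-\ln\mathbb E_{w\sim\pi}e^{-\ell(w,z)}$ and $G_z\propto e^{-\ell(\cdot,z)}\pi$. By the Gibbs variational principle, $G_z$ minimizes $\mathrm{KL}(\nu\|\pi)+\ell(\nu,z)$, with minimum $F(z)$. As an infimum of $\kappa$-semiconcave functions, $F$ is $\kappa$-semiconcave. By (8) and dominated convergence, $\nabla F(z)=\mathbb E_{G_z}\nabla_z\ell(w,z)$. Define

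$$\widetilde{\mathcal D}(z)=z-\frac{\nabla F(z)}{2\kappa}.\tag{9}$$

The concave function $\Gamma_{\widetilde{\mathcal D}(z)}(G_z,\cdot)$ has zero gradient at $z$. Hence, for every $z$, the pair $(G_z,z)$ is a saddle point for the training set $\widetilde{\mathcal D}(z)$. The strongly concave function $F(z)-\kappa\|z-\mathcal D\|^2$ has a maximizer $z^*$, and its first-order condition is $\widetilde{\mathcal D}(z^*)=\mathcal D$.

**Stability.** Let $(\nu,z)$ and $(\nu',z')$ be saddle points for $\mathcal D$ and $\mathcal D'$. Put $q=\nu S$ and $q'=\nu'S$. Both have finite relative entropy to $\pi$. For $0<t<1$ let $q_t=(1-t)q+tq'$. Then

$$(1-t)\mathrm{KL}(q\|\pi)+t\,\mathrm{KL}(q'\|\pi)=\mathrm{KL}(q_t\|\pi)+(1-t)\mathrm{KL}(q\|q_t)+t\,\mathrm{KL}(q'\|q_t).$$

The loss is linear in its first argument, and $\nu$ minimizes $\Gamma_{\mathcal D}(\cdot,z)$. Comparing $\nu$ with $(1-t)\nu+t\nu'$ therefore gives

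$$\Gamma_{\mathcal D}(\nu',z)-\Gamma_{\mathcal D}(\nu,z)\ge\mathrm{KL}(q'\|q_t).$$

Letting $t\to0$, lower semicontinuity shows that the left side is at least $\mathrm{KL}(q'\|q)$. Strong concavity gives $\Gamma_{\mathcal D}(\nu,z)-\Gamma_{\mathcal D}(\nu,z')\ge\frac\kappa2\|z-z'\|^2$. Adding these two bounds, and doing the same for $\mathcal D'$, we get

$$\Gamma_{\mathcal D}(\nu',z)-\Gamma_{\mathcal D}(\nu,z')\ge\mathrm{KL}(q'\|q)+\tfrac\kappa2\|z-z'\|^2,$$

$$\Gamma_{\mathcal D'}(\nu,z')-\Gamma_{\mathcal D'}(\nu',z)\ge\mathrm{KL}(q\|q')+\tfrac\kappa2\|z-z'\|^2.$$

In the sum of the left sides, all entropy and loss terms cancel. What remains is

$$\kappa\big(\|z-\mathcal D'\|^2-\|z-\mathcal D\|^2+\|z'-\mathcal D\|^2-\|z'-\mathcal D'\|^2\big)=2\kappa\langle z-z',\mathcal D-\mathcal D'\rangle.$$

Therefore

$$J(q,q')\le2\kappa\langle z-z',\mathcal D-\mathcal D'\rangle-\kappa\|z-z'\|^2\le\kappa\|\mathcal D-\mathcal D'\|^2.$$

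This is (5). Lemma 1 with $a=2\sqrt\kappa\,\|\mathcal D-\mathcal D'\|$ gives the certificate.

**Accuracy.** Now let $\nu'$ be arbitrary and put $u=z-\mathcal D$. Semiconcavity gives

$$\ell(\nu',\mathcal D+u)+\ell(\nu',\mathcal D-u)\le2\ell(\nu',\mathcal D)+\kappa\|u\|^2.$$

Since $\ell\ge0$, it follows that $\ell(\nu',z)-\kappa\|u\|^2\le2\ell(\nu',\mathcal D)$. Hence

$$\Gamma_{\mathcal D}(\nu,\mathcal D)\le\Gamma_{\mathcal D}(\nu,z)\le\Gamma_{\mathcal D}(\nu',z)\le\mathrm{KL}(\nu'S\|\pi)+2\ell(\nu',\mathcal D),$$

which is (6). ∎

### A.3 Proof of Theorem 2

A concept enters the argument only through finitely many subsets of the finite set $\mathcal X\times\{0,1\}$. We may therefore assume that $\mathcal H$ is finite, here and in the next two proofs.

**Step 1: the released model.** Take an optimal sketch at margin $\gamma-2\theta$ and repeat it with $\lceil18\ln(1/\varepsilon)\rceil$ independent seeds. Let $S(h)$ be the law of the majority vote of the decoded classifiers. By Hoeffding's inequality, $f\sim S(h)$ errs on any given element of $R_{\gamma-2\theta}(h)$ with probability at most $\varepsilon$.

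Let $\pi$ be the law of the same vote when all $k$ message bits are uniformly random. Then $S(h)\le2^k\pi$ pointwise, so

$$\mathrm{KL}(\nu S\|\pi)\le k\ln2\qquad\text{for every }\nu.\tag{10}$$

**Step 2: the embedding.** The kernel $\frac{\theta^2}2\mathbf 1[y=y']\,e^{-\|x-x'\|^2/\theta^2}$ is positive semidefinite, as a product of two such kernels. So there is a map $\phi$ from $\mathcal X\times\{0,1\}$ into a Euclidean space with

$$\|\phi(x,y)-\phi(x',y')\|^2=\theta^2\big(1-\mathbf 1[y=y']\,e^{-\|x-x'\|^2/\theta^2}\big).$$

Represent $\mathcal D$ by $\phi(\mathcal D)=(\phi(x_i,y_i))_{i\le n}$. Since $1-e^{-t}\le\min\{t,1\}$, we have $\|\phi(\mathcal D)-\phi(\mathcal D')\|\le\mathrm{dist}_\theta(\mathcal D,\mathcal D')$.

**Step 3: the loss.** Set $W=\mathcal H$, $\kappa=1/(4\sigma^2)$ and

$$\ell(h,z)=\frac\kappa2\sum_{i=1}^n\min\Big\{\frac{\theta^2}2,\ \min_{e\in R_\gamma(h)}\|z_i-\phi(e)\|^2\Big\},$$

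where an empty minimum is $+\infty$. After subtracting $\frac\kappa2\|z_i\|^2$, the $i$-th term is a minimum of concave functions of $z_i$. Thus $\ell$ is $\kappa$-semiconcave. By Theorem 1 and Step 2, equilibrium training at $\phi(\mathcal D)$ is $\sigma$-certified for $\mathrm{dist}_\theta$.

**Step 4: training error.** Suppose $(x,y)\notin R_{\gamma-\theta}(h)$ and $(x',y')\in R_\gamma(h)$. Then $y\ne y'$ or $\|x-x'\|>\theta$. In both cases their images are at squared distance at least $\theta^2(1-e^{-1})\ge\theta^2/2$. Consequently

$$\frac{\kappa\theta^2n}4\,\hat e_{\gamma-\theta}(h,\mathcal D)\le\ell(h,\phi(\mathcal D))\le\frac{\kappa\theta^2n}4\,\hat e_\gamma(h,\mathcal D).$$

Apply (6) with $\nu'$ the point mass at a concept attaining $\mathrm{opt}_\gamma(P)$, and use (10). Averaging over $\mathcal D$ and the selected concept $h$ gives

$$\mathbb E\,\hat e_{\gamma-\theta}(h,\mathcal D)\le2\,\mathrm{opt}_\gamma(P)+\frac{16\sigma^2k\ln2}{\theta^2n}.\tag{11}$$

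Let $e(f)=\Pr_P[f(\tau(x))\ne y]$, and let $\hat e(f)$ be the corresponding frequency on $\mathcal D$. If $(x_i,y_i)\in R_{\gamma-\theta}(h)$, then $(\tau(x_i),y_i)\in R_{\gamma-2\theta}(h)$. By Step 1, $\mathbb E\,\hat e(f)$ is at most $\varepsilon$ plus the right side of (11).

**Step 5: generalization.** We use a standard PAC-Bayes argument [26]. For fixed $f$,

$$\mathbb E_{\mathcal D}\,2^{-n\hat e(f)}=(1-e(f)/2)^n\le\exp(-n\,e(f)/2).$$

Put $Y=n(e(f)/2-\hat e(f)\ln2)$, so that $\mathbb E_{\mathcal D}\exp(Y)\le1$ for each $f$. The Donsker–Varadhan inequality and (10) give

$$\mathbb E_{f\sim\mathcal A(\mathcal D)}Y\le k\ln2+\ln\mathbb E_{f\sim\pi}\exp(Y).$$

Averaging over $\mathcal D$ and applying Jensen's inequality, we get $\mathbb E\,e(f)\le2\ln2\,(\mathbb E\,\hat e(f)+k/n)$. Now (7) follows from Step 4, because $4\ln2<3$ and $2(\ln2)^2<1$. ∎

### A.4 Proof of Theorem 3

Put $a=b\sqrt n/\sigma$ and fix $x_0\in\mathcal X$. Let $\mathcal D^0$ denote $\mathcal D$ with every feature vector replaced by $x_0$, so that $\mathrm{dist}_B(\mathcal D,\mathcal D^0)\le a\sigma$. For every set $E$ of classifiers,

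$$\mathcal A(\mathcal D)(E)\ge\tfrac12\quad\Longrightarrow\quad\mathcal A(\mathcal D^0)(E)\ge\Phi(-a)\ge\tfrac14e^{-a^2}.\tag{12}$$

If the first inequality on the right failed, (3) would apply to the complement of $E$ with some $p>\Phi(a)$ and give $\mathcal A(\mathcal D)(E)<1/2$. The second follows from Cauchy–Schwarz: the event $[a,\infty)$ has probability $1/2$ under $\mathcal N(a,1)$, and the likelihood ratio to $\mathcal N(0,1)$ has second moment $e^{a^2}$.

**A list that does not depend on the problem.** Let $\pi$ be the output law of $\mathcal A$ on features all equal to $x_0$, with independent uniform labels. Form a list of $N=\lceil8(\ln3)e^{a^2}\rceil$ independent draws from $\pi$, together with the two constant classifiers. Write $\mathrm{err}_P(f)=\Pr_P[f(x)\ne y]$. We claim that every $P$ supported on some $R_\gamma(h)$ satisfies

$$\mathbb E\min_{f\in\text{list}}\mathrm{err}_P(f)\le\tfrac13.\tag{13}$$

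If $P$ uses only one label, a constant classifier has error zero. Otherwise let $\bar P$ be the equal mixture of the two class-conditional distributions of $P$. Then $\mathrm{opt}_\gamma(\bar P)=0$ and $\mathrm{err}_P\le2\,\mathrm{err}_{\bar P}$. Let $E=\{f:\mathrm{err}_{\bar P}(f)\le1/8\}$.

For $\mathcal D\sim\bar P^n$, Markov's inequality shows that the output misses $E$ with probability at most $1/4$. Hence $\mathcal A(\mathcal D)(E)\ge1/2$ with probability at least $1/2$ over $\mathcal D$. The labels of $\mathcal D$ are independent and uniform, so the average of $\mathcal A(\mathcal D^0)$ is $\pi$. By (12), $\pi(E)\ge e^{-a^2}/8$.

The list therefore meets $E$ with probability at least $2/3$, and then its best error under $P$ is at most $1/4$. One of the constants always has error at most $1/2$. Since $\frac23\cdot\frac14+\frac13\cdot\frac12=\frac13$, this proves (13).

**From the list to a sketch.** Fix $h$ with $R_\gamma(h)\ne\emptyset$. Consider the finite game in which one player picks a map from lists to positions, and the other picks an example in $R_\gamma(h)$. The payoff is the probability, over the list, that the selected classifier errs on that example. By (13) and the minimax theorem, some random map has error at most $1/3$ on every example in $R_\gamma(h)$.

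Put the list and these random maps, one for each $h$, in the seed. Encode $h$ by the selected position. Since $N+2\le12e^{a^2}$, this takes at most $5+\frac32a^2$ bits. ∎

### A.5 Proof of Theorem 4

The proof of Theorem 3 does not use the choice of norm, so only the analogue of Theorem 2 remains. Write $c=\mathrm{dist}_\theta^2$, and let $v,v'$ range over the finite set of training sets.

**Step 1: growth of the cost.** We claim that every stationary reversible chain $(U_j)$ on training sets satisfies

$$\mathbb E\,c(U_0,U_j)\le M^2j\,\mathbb E\,c(U_0,U_1).\tag{14}$$

Fix an index $i$ and let $c_i$ be its contribution to $c$. Call a transition *long* if it changes label $i$ or moves feature vector $i$ by more than $\theta$. Replacing long transitions by staying put gives another reversible chain with the same stationary law. The two chains can be coupled to agree for $j$ steps, except with probability at most $j\Pr[\text{first step is long}]$. Applying Markov type to the second chain gives

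$$\mathbb E\,c_i(U_0,U_j)\le j\theta^2\Pr[\text{long}]+M^2j\,\mathbb E[c_i(U_0,U_1);\text{ not long}]\le M^2j\,\mathbb E\,c_i(U_0,U_1).$$

Summing over $i$ proves (14).

**Step 2: a smoothing distribution.** Take $S$ and $\pi$ from Step 1 of Appendix A.3. Let $h_v$ minimize $\hat e_{\gamma-\theta/2}(\cdot,v)$, and put $A_v=S(h_v)$, $I=k\ln2$ and $s=8M^2I\sigma^2$. For a stochastic matrix $Z$ write $q_v=\sum_{v'}Z(v,v')A_{v'}$. We claim that some $Z$ satisfies, for all $v$ and all pairs $v\ne v'$,

$$\sum_{u}Z(v,u)\,c(v,u)-s\le0,\qquad J(q_v,q_{v'})-\frac{c(v,v')}{4\sigma^2}\le0.\tag{15}$$

Consider the set of real vectors that dominate the left sides of (15) for some $Z$. It is nonempty, as a matrix with equal rows shows. It is bounded below and upward closed. It is convex and closed, because $J$ is jointly convex and lower semicontinuous and the stochastic matrices form a compact set.

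Suppose the claim fails. Then a linear functional strictly separates this set from zero. Its coefficients $\mu(v)$ and $\rho(\{v,v'\})$ are nonnegative. Since the set is bounded below, we may perturb them to be positive, and we normalize so that $\sum_v\mu(v)=1$. The weighted sum of the left sides of (15) is then positive for every $Z$. We construct a $Z$ for which it is not.

Choose $\zeta>0$ small enough that $Q(v,v')=\zeta\rho(\{v,v'\})/\mu(v)$, completed on the diagonal, is a stochastic matrix. It is reversible with respect to $\mu$. Let $(U_j)$ be the stationary chain, and set

$$\bar c=\mathbb E\,c(U_0,U_1)>0,\qquad t=\frac s{M^2\bar c},\qquad Z=\sum_{j\ge0}\frac{t^j}{(1+t)^{j+1}}\,Q^j.$$

The matrix $Z$ runs the chain for a geometric number of steps with mean $t$. By (14), the $\mu$-average of the first expression in (15) is at most $M^2t\bar c-s=0$.

All entries of $Z$ are positive, so the $q_v$ have a common support. The identity $(1+t)Z=\mathrm{Id}+tQZ$ gives

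$$A_v-q_v=t\sum_{v'}Q(v,v')(q_v-q_{v'}).$$

Integrate $\ln(q_v/\pi)$ against both sides and average over $v\sim\mu$. For each $v$, the left side gives

$$\mathrm{KL}(A_v\|\pi)-\mathrm{KL}(A_v\|q_v)-\mathrm{KL}(q_v\|\pi)\le I.$$

By reversibility, the averaged right side equals $\frac t2\,\mathbb E\,J(q_{U_0},q_{U_1})$. Hence

$$\mathbb E\,J(q_{U_0},q_{U_1})\le\frac{2I}t=\frac{\bar c}{4\sigma^2}.$$

Off the diagonal, the law of $(U_0,U_1)$ is proportional to $\rho$. So the $\rho$-weighted sum of the second expression in (15) is also nonpositive. This contradiction proves the claim.

**Step 3: the process.** Set $\mathcal A(\mathcal D)=q_{\mathcal D}$. By (15) and Lemma 1 it is $\sigma$-certified.

Draw $v\sim Z(\mathcal D,\cdot)$. Let $m$ count the indices at which $v$ changes the label or moves the features by more than $\theta/2$. Then $\mathbb E\,m\le4s/\theta^2$. For every $h\in\mathcal H$,

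$$\hat e_{\gamma-\theta}(h_v,\mathcal D)\le\hat e_{\gamma-\theta/2}(h_v,v)+\frac mn\le\hat e_{\gamma-\theta/2}(h,v)+\frac mn\le\hat e_\gamma(h,\mathcal D)+\frac{2m}n.$$

This gives (11) with $64M^2\sigma^2$ in place of $16\sigma^2$. The rest of Appendix A.3 applies unchanged. ∎

### A.6 Proof of Theorem 5

Fix the labels and use setting (b) with $\ell(w,z)=\frac\beta n\sum_i\lambda(w,z_i,y_i)$ and $\kappa=\beta L/n=1/(4\sigma^2)$. By (8), $\|\nabla_z\ell\|\le\Lambda:=\sqrt{2\kappa\beta}$.

Let $z^t$ be the feature vector at the start of round $t$. Let $z^*$ maximize the $\kappa$-strongly concave function $\Psi(z)=F(z)-\kappa\|z-\mathcal D\|^2$. The update in Algorithm 1 is

$$z^{t+1}=z^t+\frac{g_t}{\kappa(t+1)},\qquad g_t=\nabla_z\ell(w_t,z^t)-2\kappa(z^t-\mathcal D),$$

and $\mathbb E[g_t\mid z^t]=\nabla\Psi(z^t)$.

The vector $z^{t+1}-\mathcal D$ is a convex combination of $z^t-\mathcal D$ and $\nabla_z\ell(w_t,z^t)/(2\kappa)$. So $\|z^t-\mathcal D\|\le\Lambda/(2\kappa)$ and $\|g_t\|\le2\Lambda$ for all $t$. Put $r_t=\mathbb E\|z^t-z^*\|^2$. Strong concavity gives

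$$r_{t+1}\le\Big(1-\frac2{t+1}\Big)r_t+\frac{4\Lambda^2}{\kappa^2(t+1)^2}.$$

By (9), $r_1\le\Lambda^2/(4\kappa^2)$. Induction then yields $r_T\le4\Lambda^2/(\kappa^2T)=32\beta\sigma^2/T$.

The Hessian $\nabla^2F=\mathbb E_{G_z}\nabla_z^2\ell-\mathrm{Cov}_{G_z}(\nabla_z\ell)$ has norm at most $\kappa(1+2\beta)$. Thus the map $\widetilde{\mathcal D}$ in (9) is $(\beta+2)$-Lipschitz. Since $\widetilde{\mathcal D}(z^*)=\mathcal D$,

$$\mathbb E\|\widetilde{\mathcal D}(z^T)-\mathcal D\|^2\le\eta^2\sigma^2.$$

Given $z^T$, the output law $G_{z^T}$ is an exact equilibrium for $\widetilde{\mathcal D}(z^T)$. Run the algorithm independently on $\mathcal D$ and $\mathcal D'$. Joint convexity of relative entropy, (5) and Minkowski's inequality give

$$\mathrm{KL}(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le\frac{(\|\mathcal D-\mathcal D'\|+2\eta\sigma)^2}{4\sigma^2}.$$

Lemma 1 now gives the radius.

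By the same argument, the output has relative entropy at most $\eta^2/4$ to the exact equilibrium $G_{z^*}$. By Pinsker's inequality their expected training losses differ by at most $\eta$. Dividing (6) by $\beta$ completes the proof. ∎

### A.7 Proof of Proposition 1

Let $\mathcal X=\{3\gamma i:1\le i\le2K\}\subset\mathbb R$, grouped into $K$ consecutive pairs. For $u\in\{0,1\}^K$, let $h_u$ label pair $j$ by $(u_j,1-u_j)$, and extend it to $\mathbb R$ by the nearest point. Let $P_u$ be uniform on $\mathcal X$ with these labels. Then $\mathrm{opt}_\gamma(P_u)=0$.

Draw $u$ and $x$ uniformly, draw $\mathcal D\sim P_u^n$, and let $j$ be the pair containing $x$. Obtain $u'$ by flipping bit $j$. Obtain $\mathcal D'$ by moving each example in pair $j$ to the other point of that pair, keeping its label. The triple $(u',\mathcal D',x)$ has the same law as $(u,\mathcal D,x)$. So with probability at least $3/4$,

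$$g(x,\mathcal D)=h_u(x)\ne h_{u'}(x)=g(x,\mathcal D').$$

The squared size of the attack has mean $9\gamma^2n/K$, so it exceeds $36\gamma^2n/K$ with probability at most $1/4$. Some fixed $u$ therefore has the stated property. ∎

### A.8 Proof of Proposition 2

We use a soft-covering argument in the manner of Wyner [27]. Let $N=\lceil e^{d/20}\rceil$ and draw $2N$ independent uniform points of $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, all pairwise distances exceed $1$ except with probability at most $2N^2e^{-d/8}=o(1)$.

Let $\sigma_0=7/\sqrt d$. Let $Q_0$ and $Q_1$ be the laws of a uniform point from the first and second half, respectively, plus $\mathcal N(0,\sigma_0^2I)$ noise. Let $\bar Q$ be the corresponding law for a uniform point of the whole cube.

Put $a=1/7$, let $\varphi_a$ be the $\mathcal N(a,1)$ density, and let $\bar\varphi=(\varphi_a+\varphi_{-a})/2$. Then

$$\int\frac{\varphi_a^2}{\bar\varphi}=1+\int\bar\varphi(t)\tanh^2(at)\,dt\le1+a^2(1+a^2)\le e^{1/40}.$$

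Independence of the points and of their coordinates gives $\mathbb E\,\chi^2(Q_j\|\bar Q)\le e^{d/40}/N\le e^{-d/40}$ for $j=0,1$. By Markov's inequality, for large $d$ we can fix the points so that all pairwise distances exceed $1$ and the two $\chi^2$ divergences sum to at most $4e^{-d/40}$. Then $\mathrm{TV}(Q_0,Q_1)\le2e^{-d/80}$. Adding more noise only decreases this distance, so the bound holds for every $\sigma\ge\sigma_0$.

Let $\mathcal X$ be these points. Let $h$ indicate the second half, extended by the nearest point, and take $\mathcal H=\{h,1-h\}$. Both concepts have margin $1/2$ on $\mathcal X$. With the uniform marginal, the noisy training sets under the two concepts are within total variation $2ne^{-d/80}$. The errors of any classifier under the two concepts sum to $1$. So one of the two expected errors is at least $\frac12-ne^{-d/80}$. ∎
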